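# Drift-Free Odometry among Labeled Landmarks with a Logarithmic Expected Number of Keyframes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding window odometry drifts, and the usual remedy is a map whose size is proportional to the explored area. Keyframes have been observed to stop the drift during a standstill, but it has been unclear how much a filter must remember to stop it along arbitrary routes.

We show that a logarithmic amount suffices. Assume that landmarks carry repeatable labels, that two frames sharing a landmark can be registered, and that the route does not depend on the filter's random choices. For a scene of $n$ views, we give a keyframe rule that needs no prior map, stores at most $1+\ln n$ keyframes in expectation, and has an expected error bounded independently of travel time. In a linear translation model its mean squared error is $O(n)$, the worst-case order for an estimator with a full map.

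Next, we prove lower bounds for unbiased linear filters, which include linearized visual inertial filters with self-calibration. Bounded error requires $\Omega(\log n)$ variables in expectation in any scene containing a path through $n$ places. When all places are adjacent, our rule is exactly optimal in the translation model. A corresponding bound holds for time-invariant finite-state estimators.

Lastly, for deterministic unbiased linear filters in the translation model, the required memory is exactly the tree-depth of the scene graph. This is $\Theta(\sqrt n)$ on a square floor.

## I. Introduction

Visual Inertial Odometry (VIO) tracks a platform with cameras and an Inertial Measurement Unit (IMU). To run on small devices, a VIO filter keeps a short window of recent frames and forgets the rest [2], [3]. Its error then accumulates even if the platform never leaves one building. Simultaneous Localization and Mapping (SLAM) bounds the error by keeping a map [5], [6], at a cost that grows with the explored area.

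Huai et al. [1] examined the simplest instance of this tradeoff. In their experiments, structureless filters with frame-to-frame matching drifted during standstills. The drift disappeared when landmarks were kept in the state, and also when frames were matched to keyframes. Their explanation was that both devices preserve a link to the past.

This finding raises two questions. How much memory stops the drift when the platform moves freely through a large scene? Can a filter do better by storing something other than keyframes or landmarks? This paper answers both under the models of Sections III and IV.

First, we propose a keyframe rule driven by random priorities attached to landmark labels. Along any route chosen independently of the priorities, it stores logarithmically many keyframes in expectation. It also ties the current pose to the initial pose by a chain of measurements whose expected length depends only on the size of the scene. Bounded expected error therefore does not require a map.

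Then, we prove that logarithmic memory is necessary. The bound covers all unbiased linear filters, including those that store arbitrary combinations of landmarks, poses, and calibration parameters. A second proof covers nonlinear time-invariant estimators with finitely many states.

Lastly, we determine what deterministic unbiased linear filters can achieve in the translation model. On a square floor of $n$ places, any such filter with fewer than $\sqrt n$ memory variables has a route on which it is no better than odometry alone.

Section II reviews related work. Section III presents the filter, and Section IV the lower bounds. Section V concludes. The proofs are in the appendices.

## II. Related Work

### A. Drift and Memory in Odometry

Hovering was handled in [4] by switching the window to last-in-first-out management, and standstill in [1] by keyframes or landmarks in the state. These schemes preserve references near the current view. They do not close loops that outlast the window.

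Bounded error over long routes is classically obtained by retaining the whole map [5]. The Schmidt filter of [6] reduces the computation to linear in the map size. Base frames spread over the pose space [7] and reduced pose graphs [8] tie the stored data to the explored region. Similarly, the keyframe count in [9] is controlled by a covering number of the visited poses. Heuristics for pruning views are studied in [10].

To our knowledge, these works give neither a time-independent error bound with sublinear memory on arbitrary routes nor a lower bound on the memory needed for one.

### B. Random Priorities and Graph Searching

Our data structure is the stack that Nivasch [11] used to detect the cycle of an eventually periodic sequence. Representing a view by its highest-priority landmark is min-wise hashing [12]. The logarithmic stack size follows from the classical theory of records [13], and our recursion resembles the analysis of randomized search trees [14]. What we add is the use of the stack to cancel drift along arbitrary routes, together with the bound on the surviving chain of measurements.

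The lower bounds use tree-depth [15] and the haven characterization of tree-width [16]. The route in Appendix E is a thief's strategy in the entanglement game [17], which we extend from markers on vertices to arbitrary linear memories. Passing to recurrent classes, as in Appendix D, is a familiar device for finite-memory algorithms [18], [19].

## III. Keyframe-Based Filter with Random Priorities

### A. Notation

Frames are indexed by $t=1,2,\dots$, and the pose at time $0$ is known. The *view* $L_t$ is the set of landmarks observed in frame $t$.

We assume that each landmark has a *label* which the frontend reproduces at every sighting, whether or not the landmark is stored. Different landmarks have different labels.

Suppose that every view contains at least $q\ge1$ landmarks and that $N$ landmarks appear in frames $1,\dots,T$. Then $n=N/q$ is the size of the visited scene, measured in views. We write $H_k=1+\frac12+\dots+\frac1k$.

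### B. Measurements

We use two measurement models.

In the *translation model*, written for one axis, the positions $x_t$ and the landmarks $m_\ell$ are unknown, with $x_0=0$. The measurements are

$$u_t=x_t-x_{t-1}+\nu^u_t,\qquad z_{t,\ell}=m_\ell-x_t+\nu^z_{t,\ell}\quad(\ell\in L_t).\tag{1}$$

The noises are independent, zero-mean, and Gaussian, with positive variances $\sigma_u^2$ and $\sigma_z^2$. Frame $t$ is registered to an earlier frame $s$ through a shared landmark $\ell$ by $\hat x_t=\hat x_s+z_{s,\ell}-z_{t,\ell}$. A keyframe therefore needs only a label and the number $\hat x_s+z_{s,\ell}$.

In the *pose model*, the poses are $P_t\in SE(3)$, with positions in a set of diameter $\Delta$. Odometry supplies $P_{t-1}^{-1}P_tE$. Registering two frames $s<t$ that share a landmark supplies $P_s^{-1}P_tE$. Here a landmark may be a patch of features seen in stereo.

Each error $E$ has rotation angle at most $\varepsilon_r$ and translation at most $\varepsilon_p$. The errors are otherwise arbitrary, so they may include the systematic effects of inaccurate calibration.

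### C. Filter Workflow

Each label receives an independent uniform *priority*, which stays fixed and is independent of the noise in (1). We model this as an ideal hash of the label. Each keyframe is stored with one landmark, called its *key*. The capacity $M\ge1$ may be infinite.

**Algorithm 1.** Start with no keyframes. For each frame $t$:

1. Let $a_t$ be the landmark of highest priority in $L_t$.
2. Discard every keyframe whose key has lower priority than $a_t$.
3. If a keyframe has key $a_t$, obtain the current pose by registering to it.
4. Otherwise, propagate the previous pose by odometry. If fewer than $M$ keyframes are stored, store frame $t$ with key $a_t$ and its estimated pose.

The rule uses no motion detection and no knowledge of the layout of the scene.

### D. Memory and Accuracy

Let $d_t$ count the odometry measurements on which the estimate at frame $t$ depends. Thus $d_0=0$, step 3 gives $d_t=d_s$ for the matched keyframe $s$, and step 4 gives $d_t=d_{t-1}+1$. The following theorem is proved in Appendix A.

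**Theorem 1.** *Suppose that the views $L_1,\dots,L_T$ do not depend on the priorities. Put*

$$D=\frac{2N}{q+1}+T\,\frac{(\ln n)^M}{M!},\tag{2}$$

*where the second term is zero for $M=\infty$. At frame $T$, Algorithm 1 has these properties.*

*(a) The expected number of keyframes is at most $1+H_N-H_q\le1+\ln n$.*

*(b) $\mathbb E\,d_T\le D$. If $M=\infty$ and every view is a single landmark, then $\mathbb E\,d_T=N$.*

*(c) In the translation model, the mean squared error is at most $D(\sigma_u^2+2\sigma_z^2)$.*

*(d) In the pose model, the expected orientation error is at most $2D\varepsilon_r$, and the expected position error is at most $2D(\varepsilon_p+\Delta\varepsilon_r)$.*

The identity in (b) says that a route of any length costs, on average, as many odometry steps as visiting each of its landmarks once.

A fixed capacity costs little. For $n=10^6$ views, fewer than 15 keyframes are stored on average. With $M=50$ and $T=10^9$ frames, the second term in (2) is below 35, while the first is at least $10^6$.

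The order of the error in (c) cannot be improved in the worst case. On a route through $n$ different single-landmark views, each camera measurement contains a new unknown. Every unbiased linear estimator then has variance $n\sigma_u^2$, whatever its memory.

## IV. Memory Analysis

This section shows how much memory is necessary for bounded error. We first define the class of filters, and then treat randomized and deterministic filters in turn.

### A. Memory Analysis Fundamentals

A *scene* is a connected graph $G=(V,E_G)$ of $n$ places, each with its own patch of landmarks. A *route* $v_0,v_1,\dots$ follows an edge or stands still at each step. During step $t$, only the patches of $v_{t-1}$ and $v_t$ can be observed. For example, a floor divided into squares much wider than the sensing range gives a grid graph.

Starting from a nominal motion, shift patch $v$ by $m_v$ along a fixed axis. Shift the platform along that axis by an amount that changes smoothly from $x_{t-1}$ to $x_t$ within step $t$, with $x_0=0$. We assume that the linearized and whitened data of the step satisfy

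$$y_t=F_t(m,x_{t-1},x_t)+\nu_t,\qquad \|F_t(m,x_{t-1},x_t)\|\le\frac1\sigma\operatorname{osc}\{m_{v_{t-1}},m_{v_t},x_{t-1},x_t\}.\tag{3}$$

Here $F_t$ is linear, $\sigma>0$, and osc is the maximum minus the minimum. The $\nu_t$ are independent, with zero mean and identity covariance.

Model (1) with $L_t=\{v_t\}$ satisfies (3), and this is the translation model meant below. A camera-IMU system also satisfies (3) if its white noise is nonsingular and its steps come from finitely many nominal motions. Indeed, a common shift of the platform and the visible landmarks changes no measurement, so each $F_t$ vanishes on constants. This holds for any lens, IMU intrinsics, time offset, and readout time.

A *first-order filter* has the form

$$s_t=A_ts_{t-1}+B_ty_t\in\mathbb R^{M_t+1},\qquad s_0=0,\qquad \hat x_t=c_t^{\mathsf T}s_t.\tag{4}$$

It must be unbiased, meaning that $\hat x_t=x_t$ on all noise-free data. Its *memory* $M_t$ counts the variables beyond the one needed for the position, including any buffered measurements.

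The dimensions and matrices may depend arbitrarily on the scene, the route so far, and a random seed independent of the noise. A filter without a seed is *deterministic*. Linearizing a differentiable recursive estimator that is exact on noise-free data gives a filter of the form (4), with or without self-calibration.

Let $\Lambda_t$ be the variance of $\hat x_t$ given the seed. The filter is *drift-free* if $\mathbb E\Lambda_t$ is bounded over all fixed routes and all times.

### B. Logarithmic Memory Is Necessary

Let $p$ be the number of places on a longest simple path in $G$. Define

$$\kappa(G)=\begin{cases}H_n,&G\text{ complete},\\ 1+\tfrac12\lfloor\log_2p\rfloor,&\text{otherwise.}\end{cases}$$

The next theorem is proved in Appendices B and C.

**Theorem 2.** *Under (3), every drift-free first-order filter satisfies $\sup\mathbb E M_t\ge\kappa(G)$, where the supremum is over routes and times.*

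In the translation model, Algorithm 1 with $M=\infty$ is a drift-free first-order filter with $\mathbb EM_t\le H_n$. It is therefore exactly optimal on complete graphs. On corridors, loops, and grid floors, it is asymptotically within a factor $2\ln2<1.39$ of the optimum.

A nonlinear estimator might try to pack several landmarks into one variable. The following bound, proved in Appendix D, counts bits and assumes neither linearity nor unbiasedness.

Consider an estimator with finitely many states and an initial state independent of $m$. Its update is a time-invariant, possibly randomized function of $(s_{t-1},v_{t-1},v_t,u_t,z_{t,v_t})$. Its output is a function of $(s_t,v_t)$.

**Theorem 3.** *In the translation model, let $m\in[0,1]^V$ and $x_t=m_{v_t}$ for $t\ge1$. Suppose that such an estimator has mean squared error at most $\varepsilon^2<1$ for all maps, routes, and times. Then, for uniformly distributed $m$, there are a route and a time at which the mutual information in bits satisfies*

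$$I(m;s_t)\ge\kappa(G)\log_2(1/\varepsilon)-C,$$

*where $C$ depends only on $G$.*

For a fixed scene and $\varepsilon\to0$, the state must thus hold the equivalent of $\kappa(G)$ numbers at the precision of the output.

### C. Deterministic Filters

For a connected set $U$ of places, the *tree-depth* is

$$\operatorname{td}(U)=1+\min_{r\in U}\ \max_{U'}\ \operatorname{td}(U'),$$

where $U'$ ranges over the components of $U\setminus\{r\}$ and an empty maximum is zero. Equivalently, $\operatorname{td}(G)$ is the least number of levels in a rooted tree on $V$ such that every edge of $G$ joins an ancestor to a descendant [15]. We write $\operatorname{tw}(G)$ for the tree-width. The next theorem is proved in Appendices C and E.

**Theorem 4.** *Consider deterministic first-order filters with $M_t\le M$ on all routes.*

*(a) Under (3), a drift-free filter requires $M\ge\operatorname{td}(G)$. In the translation model, one exists if and only if $M\ge\operatorname{td}(G)$.*

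*(b) Under (3), if $M<\operatorname{tw}(G)$, every filter has a route on which $\Lambda_T\ge\sigma^2T$ for all $T$. In the translation model this route gives $\Lambda_T\ge\sigma_u^2T$, the variance of odometry alone.*

The optimum in (a) is attained by Algorithm 1 with suitable fixed priorities. Storing linear combinations of landmarks therefore gives no advantage over keyframes at this threshold. Table I combines the theorems with standard values of the two graph parameters.

**Table I.** Memory needed by drift-free first-order filters in the translation model.

| Scene of $n$ places | Randomized, expected | Deterministic, peak | Tree-width |
|---|---|---|---|
| Standstill ($n=1$) | $1$ | $1$ | $0$ |
| Corridor | $\Theta(\log n)$ | $\lceil\log_2(n+1)\rceil$ | $1$ |
| Loop | $\Theta(\log n)$ | $1+\lceil\log_2n\rceil$ | $2$ |
| Square floor | $\Theta(\log n)$ | $\Theta(\sqrt n)$ | $\sqrt n$ |
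| Complete graph | $H_n$ | $n$ | $n-1$ |

### D. Discussions on Extensions

The first row of Table I corresponds to the standstill experiment of [1]. In (1), the number stored for a keyframe is itself a landmark estimate. The two remedies found there thus supply the same variable.

The resets in Algorithm 1 can be replaced by Kalman updates. Consider a Kalman filter for (1) that holds the position and the keys, marginalizes keys as in step 2, and treats a key stored again as a new landmark. It is the best linear unbiased estimator for the measurements it uses. Algorithm 1 is another linear unbiased estimator for them, so Theorem 1(c) also holds for this Kalman filter.

Missed detections are covered by Theorem 1 as long as each view retains $q$ landmarks. If a landmark appears under several labels, the theorem holds with $N$ counting labels. Labels that never repeat make $N$ grow with time, and false matches are outside the model.

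Theorem 1 bounds expectations at each time. It does not bound the maximum over time, nor does it cover a route steered by the priorities. On routes with many loops, a full map can also be much more accurate than the worst-case bound $O(n)$.

## V. Conclusion and Future Work

With repeatable labels and routes independent of the priorities, a logarithmic expected number of keyframes bounds the expected odometry error for all time. For first-order filters, this order is necessary in corridors, loops, and floors. In the translation model, deterministic first-order filters need exactly the tree-depth of the scene, which can be exponentially larger.

The results are theoretical, and we have not tested the rule on real data. The main practical task is to derive repeatable priorities from natural images. On the theoretical side, it remains to find the memory needed when the frontend can only compare a frame with the stored keyframes.

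## Appendix A. Analysis of Algorithm 1

**Number of keyframes.** Fix $t\le T$. List the landmarks seen so far by their last sighting, most recent first, breaking ties without reference to priorities.

A key stored at frame $s$ survives to frame $t$ only if no landmark in $L_s\cup\dots\cup L_t$ outranks it. It is therefore a *record*, meaning that it outranks all earlier entries of the list. The first $q$ entries belong to $L_t$, and the only possible key among them is $a_t$.

The events that entry $j$ is a record are independent and have probabilities $1/j$ [13]. Keys are distinct, so the number $k_t$ of keyframes satisfies

$$\mathbb Ek_t\le1+\sum_{j=q+1}^N\frac1j\le 1+\ln n.$$

This proves (a). If $k_t>M$, there are at least $M$ records beyond position $q$. A union bound over $M$-element sets of positions gives

$$\Pr(k_t>M)\le(\ln n)^M/M!.\tag{5}$$

**Recursion.** For a finite sequence $w$ of views, let $f_M(w)$ be the final value of $d$ when the algorithm processes $w$ from an empty memory with capacity $M$. It is zero for empty $w$, and $f_0(w)$ is the length of $w$.

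Let $r$ be the highest-priority landmark in a nonempty $w$. Let $w^-$ be the part of $w$ before the first sighting of $r$, and $w^+$ the part after its last sighting. For $M\ge1$,

$$f_M(w)=f_M(w^-)+1+f_{M-1}(w^+).\tag{6}$$

To see this, note that the first sighting of $r$ discards all keyframes and stores one with $d=f_M(w^-)+1$. That keyframe is never discarded. Each later sighting restores this value of $d$ and discards all other keyframes. After the last sighting, the algorithm processes $w^+$ as if from an empty memory with one slot fewer.

**Infinite capacity.** We show by induction on the number $N$ of landmarks in a nonempty $w$ that

$$\mathbb Ef_\infty(w)\le\varphi(N):=1+\frac{2(N-q)}{q+1}.$$

The landmark $r$ is uniform among the $N$ landmarks. Given $r$, the others are ranked uniformly.

List the landmarks by first sighting, and suppose that $r$ is entry $j$. If $j\le q$, then $w^-$ is empty. Otherwise $w^-$ is empty or contains between $q$ and $j-1$ landmarks, so its expected contribution is at most $\varphi(j-1)$. Reversing time gives the same bound for $w^+$. By (6),

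$$\mathbb Ef_\infty(w)\le1+\frac2N\sum_{i=q}^{N-1}\varphi(i)=1+\frac2N\cdot\frac{N(N-q)}{q+1}=\varphi(N)\le\frac{2N}{q+1}.$$

For single-landmark views, $w^-$ contains exactly $j-1$ landmarks, and likewise for $w^+$ in the reversed order. Every inequality is then an equality, and $\varphi(N)=N$.

**Finite capacity.** Let $k_t(w)$ be the number of keyframes under infinite capacity. We claim that

$$f_M(w)\le f_\infty(w)+\#\{t:k_t(w)>M\}.$$

For $M=0$ this holds because $k_t\ge1$. For $M\ge1$, use (6) and induction on the length of $w$. During $w^-$, the counts for $w$ equal those for $w^-$. During $w^+$, they exceed those for $w^+$ by one. This proves the claim. Taking expectations and using (5) proves (b).

**Errors.** Trace the estimate backward from frame $T$. A registration leads to a keyframe, whose own pose was obtained by propagation. The chain therefore has $d_T$ odometry links and at most $d_T$ registration links.

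In (1), all noise terms on this chain are distinct. Given the priorities, the variance is thus at most $d_T(\sigma_u^2+2\sigma_z^2)$, which proves (c).

In the pose model, let the chain visit $0=t_0<\dots<t_k=T$, where $k\le2d_T$, with link errors $E_i$. Multiplying the measurements gives

$$\hat P_T=Q_1\cdots Q_kP_T,\qquad Q_i=P_{t_i}E_iP_{t_i}^{-1}.$$

Each $Q_i$ rotates by at most $\varepsilon_r$ and moves the true final position by at most $\varepsilon_p+\Delta\varepsilon_r$. Both quantities are subadditive under composition of isometries. This proves (d). ∎

## Appendix B. A Lower Bound on the Variance

Fix the route and the seed. Let $S_tm$ be the noise-free state at time $t$ when the map shift is $m$ and all platform shifts are zero. Put $W_t=(\ker S_t)^\perp\subseteq\mathbb R^V$, with $W_0=0$. This is the space of map directions that the filter remembers.

For $t\ge1$, unbiasedness gives $c_t\ne0$ and $c_t^{\mathsf T}S_t=0$. Also, $S_tm=A_tS_{t-1}m+B_tF_t(m,0,0)$. Writing $e_v$ for the coordinate vectors, we obtain

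$$\dim W_t\le M_t,\qquad W_t\subseteq W_{t-1}+\operatorname{span}(e_{v_{t-1}},e_{v_t}).\tag{7}$$

The following lemma lets us move a fictitious map $g_t$ in the directions that the filter has forgotten.

**Lemma 1.** *Let $g_0,\dots,g_T\in\mathbb R^V$ satisfy $g_t-g_{t-1}\perp W_t$. Let $\xi_0=0,\xi_1,\dots,\xi_T$ be real numbers. Then*

$$\xi_T^2\le\Lambda_T\sum_{t=1}^T\|F_t(g_{t-1},\xi_{t-1},\xi_t)\|^2.$$

*Proof.* By linearity and unbiasedness, $\hat x_T-x_T=b^{\mathsf T}\nu$ identically, where $\nu$ stacks the noises and $\|b\|^2=\Lambda_T$.

Evaluate this identity at $m=g_T$, $x_t=\xi_t$, and $\nu_t=-F_t(g_{t-1},\xi_{t-1},\xi_t)$. The data become

$$y_t=\sum_{j=t}^TF_t(g_j-g_{j-1},0,0).$$

The stream contributed by index $j$ equals the noise-free data of the map $g_j-g_{j-1}$ up to time $j$, and is zero afterward. It leaves the state zero at time $j$, because $g_j-g_{j-1}\in\ker S_j$. It therefore leaves the state zero at time $T$ as well.

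Hence $\hat x_T=0$ and $b^{\mathsf T}\nu=-\xi_T$. The Cauchy–Schwarz inequality finishes the proof. ∎

For $U\subseteq V$, let $\mathbb R^U$ denote the vectors supported on $U$. We will use the following fact about any subspace $W$:

$$\text{the projection of }W^\perp\text{ onto }\mathbb R^U\text{ is the orthogonal complement of }W\cap\mathbb R^U\text{ in }\mathbb R^U.\tag{8}$$

Indeed, a vector in $\mathbb R^U$ is orthogonal to that projection exactly when it belongs to $W$.

## Appendix C. Memory Forced by Nested Regions

Fix a drift-free filter with $\mathbb E\Lambda_t\le\Lambda$, and put $\rho_t(U)=\dim(W_t\cap\mathbb R^U)$.

We say that a connected set $U$ *forces* $\kappa$ if, for every $\delta>0$, there is a finite route inside $U$ with the following property. Whenever it is appended to a route ending at its first place, one of its steps ends at a time $t$ with $\mathbb E\rho_t(U)\ge\kappa-\delta$. By convention the empty set forces $0$, and its route is one standstill step at the current place.

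**Lemma 2.** *Let $U$ be nonempty and connected. Suppose that $U_1,\dots,U_k\subseteq U$ each force $\kappa$ and have empty intersection. Then $U$ forces $\kappa+1/k$. If the filter is deterministic, $U$ forces $\kappa+1$.*

*Proof.* We may take $\delta<1/k$. Form a closed route in $U$ that contains, as disjoint segments, the routes for $U_1,\dots,U_k$ with tolerance $\delta/2$. Call it a lap, and let $\tau$ be its length. The route for $U$ consists of $J>4\Lambda\tau/(\sigma^2\delta^2)$ laps.

Append this route to any prefix. In lap $j$, segment $i$ contains a time $t_{ji}$ with $\mathbb E\rho_{t_{ji}}(U_i)\ge\kappa-\delta/2$. Let $\mathcal E_{ji}$ be the event that $\rho_{t_{ji}}(U)>\rho_{t_{ji}}(U_i)$.

If some $\mathcal E_{ji}$ has probability at least $1/k-\delta/2$, then

$$\mathbb E\rho_{t_{ji}}(U)\ge\mathbb E\rho_{t_{ji}}(U_i)+\Pr(\mathcal E_{ji})\ge\kappa+1/k-\delta.$$

For a deterministic filter that probability is one, which gives $\kappa+1-\delta$. It remains to rule out that all these probabilities are smaller.

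Suppose they are. Call lap $j$ *good* if none of $\mathcal E_{j1},\dots,\mathcal E_{jk}$ occurs. Each lap is good with probability at least $\delta/2$. Let $\gamma_j$ count the good laps among the first $j$.

Partition $U$ into possibly empty sets $R_1,\dots,R_k$ with $R_i\cap U_i=\emptyset$. In a good lap, $W_{t_{ji}}\cap\mathbb R^U\subseteq\mathbb R^{U_i}$. By (8), some vector orthogonal to $W_{t_{ji}}$ agrees on $U$ with the indicator of $R_i$.

Start with $g_0=0$. Add these vectors at the times $t_{ji}$ of good laps, and leave $g$ unchanged otherwise. Each good lap raises every coordinate in $U$ by exactly one. Put $\xi_t=0$ on the prefix and $\xi_t=\gamma_j$ during lap $j$.

The prefix contributes nothing to the sum in Lemma 1. During lap $j$, all four numbers in the oscillation in (3) lie in $\{\gamma_{j-1},\gamma_j\}$, so each step contributes at most $\sigma^{-2}$. At the final time $T$,

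$$\mathbb E\Lambda_T\ge\frac{\sigma^2\,\mathbb E\gamma_J^2}{J\tau}\ge\frac{\sigma^2J\delta^2}{4\tau}>\Lambda.$$

This is a contradiction. ∎

*Proof of Theorem 2.* A single place forces $1$, by taking $k=1$ and $U_1=\emptyset$. Splitting a path into two disjoint halves shows inductively that a path of $2^j$ places forces $1+j/2$.

In a complete graph, apply Lemma 2 to the $j$ subsets of size $j-1$ of a set of size $j$. By induction that set forces $H_j$. Since $M_t\ge\rho_t(U)$ by (7), the theorem follows. ∎

*Necessity in Theorem 4(a).* We show by induction on its size that every connected $U$ forces $\operatorname{td}(U)$. A single place forces $1$.

For larger $U$ and each $r\in U$, choose a component $U_r$ of $U\setminus\{r\}$ with $\operatorname{td}(U_r)\ge\operatorname{td}(U)-1$. These sets have empty intersection, and each forces $\operatorname{td}(U)-1$. The deterministic case of Lemma 2 completes the induction. Taking $U=V$ gives $M\ge\operatorname{td}(G)$. ∎

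## Appendix D. Finite-State Estimators

Let $m$ be uniform on $[0,1]^V$, and put $\lambda=\log_2(1/\varepsilon)$ and $Z_t=(s_t,v_t)$. We allow random routes that are independent of the map, the noise, and the estimator's randomness. By averaging, the error bound holds for them too. Constants in $O(1)$ depend only on $G$.

In this appendix, $U$ *forces* $\kappa$ if every such route of fixed positive length ending in $U$ has a continuation of fixed length inside $U$, at whose end $I(m_U;Z_t)\ge\kappa\lambda-O(1)$. The empty set forces $0$.

We prove the first assertion of Lemma 2 for this definition. The inductions in the proof of Theorem 2 then give $I(m;Z_t)\ge\kappa(G)\lambda-O(1)$. Since the route is independent of $m$, we have $I(m;Z_t)\le I(m;s_t\mid\text{route})$. Some fixed route therefore satisfies Theorem 3.

**The recurrent class determines the offset.** Continue the given route by a lazy random walk on $U$. Fix $o\in U$, and let $\theta=(m_v-m_o)_{v\in U\setminus\{o\}}$.

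Given $m$, the process $Z_t$ is a finite Markov chain whose transition probabilities depend only on $\theta$. Gaussian laws with the same nonsingular covariance have the same null sets. The possible transitions, and hence the recurrent classes, therefore do not depend on $m$.

Let $\Gamma_\infty$ be the recurrent class that the chain would eventually enter. Given $(m,\Gamma_\infty)$, the time-averaged law of $Z_t$ converges to a stationary law determined by $(\theta,\Gamma_\infty)$.

Draw $(s,v)$ from that law, and subtract $m_v-m_o$ from the estimator's output. The result estimates $m_o$ from $(\theta,\Gamma_\infty)$ with mean squared error at most $\varepsilon^2$. The Gaussian bound on differential entropy gives

$$h(m_o\mid\theta,\Gamma_\infty)\le\log_2(\sqrt{2\pi e}\,\varepsilon).$$

On the other hand, $h(m_o\mid\theta)=-h(\theta)\ge-(|U|-1)$, since $\theta\in[-1,1]^{|U|-1}$. Hence

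$$I(m_U;\Gamma_\infty)\ge I(m_o;\Gamma_\infty\mid\theta)\ge\lambda-O(1).$$

Stop the walk at a large fixed time. Let $\Gamma$ be its recurrent class at that time, or a special symbol if it is still transient. No later step inside $U$ can leave a recurrent class.

For a sufficiently late stop, Fano's inequality therefore bounds by one bit both the conditional entropy of $\Gamma_\infty$ given $\Gamma$, and that of $\Gamma$ given $Z_t$ at the end of any continuation inside $U$. In particular, $I(m_U;\Gamma)\ge\lambda-O(1)$.

**Passing to a subregion.** Use the partition $R_1,\dots,R_k$ from Lemma 2. The chain rule and the independence of the coordinates of $m$ give

$$I(m_U;\Gamma)\le\sum_iI(m_{R_i};\Gamma\mid m_{U\setminus R_i})\le\sum_iI(m_{U\setminus U_i};\Gamma\mid m_{U_i}).$$

Choose $i$ for which the last summand is at least $\lambda/k-O(1)$. Move within $U$ to $U_i$ and follow the continuation that forces $\kappa$ there. If $U_i$ is empty, simply stop. At the end,

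$$\begin{aligned}I(m_U;Z_t)&\ge I(m_U;Z_t,\Gamma)-1\\&\ge I(m_{U_i};Z_t)+I(m_{U\setminus U_i};\Gamma\mid m_{U_i})-1\\&\ge(\kappa+1/k)\lambda-O(1).\end{aligned}$$

This proves the assertion and Theorem 3. ∎

## Appendix E. Tree-Depth and Tree-Width

**Sufficiency in Theorem 4(a).** Take a rooted tree with $\operatorname{td}(G)$ levels as in Section IV-C. Run Algorithm 1 with infinite capacity and distinct priorities that decrease with the level.

An edge of $G$ leaving the subtree of $r$ leads to a proper ancestor of $r$, which has higher priority. A route segment whose highest-priority place is $r$ therefore stays in the subtree of $r$.

It follows that every stored key is the current place or one of its ancestors. Thus at most $\operatorname{td}(G)$ keyframes are ever stored. In (6), the highest-priority places of $w^-$ and $w^+$ are proper descendants of $r$. Induction on subtree height gives $d_T\le2^{\operatorname{td}(G)}-1$. By the error estimate in Appendix A, the filter is drift-free. ∎

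**Proof of Theorem 4(b).** We use the theorem of Seymour and Thomas [16]. If $\operatorname{tw}(G)\ge M+1$, one can assign to every $X\subseteq V$ with $|X|\le M+1$ a component $\beta(X)$ of $G-X$, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$.

Put $\widetilde W_t=W_t+\operatorname{span}(e_{v_t})$, which has dimension at most $M+1$. We construct a route and sets $X_t$ such that:

1. $v_t\in X_t$ and $|X_t|\le M+1$;
2. no nonzero vector of $\widetilde W_t$ vanishes on $X_t$;
3. $v_{t+1}$ is a neighbor of $v_t$ in $\beta(X_t)$.

Start with $X_0=\{v_0\}$. Since $G$ is connected, a suitable $v_1$ exists.

For $t\ge1$, (7) gives $\widetilde W_t\subseteq\widetilde W_{t-1}+\operatorname{span}(e_{v_t})$, and property 3 gives $v_t\notin X_{t-1}$. Hence no nonzero vector of $\widetilde W_t$ vanishes on $X_{t-1}\cup\{v_t\}$. Let $X_t$ be a minimal subset with this property. It has $\dim\widetilde W_t$ elements, and it contains $v_t$ because $e_{v_t}\in\widetilde W_t$.

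Put $Y=X_t\setminus\{v_t\}\subseteq X_{t-1}$. Then $v_t\in\beta(X_{t-1})\subseteq\beta(Y)$, and $\beta(X_t)$ is a component of $\beta(Y)-v_t$. Since $\beta(Y)$ is connected, $\beta(X_t)$ contains a neighbor of $v_t$. This completes the construction.

Let $g_0$ equal $0$ at $v_0$ and $1$ elsewhere. By property 2 and (8), a vector orthogonal to $\widetilde W_t$ can take any prescribed values outside $X_t$. We can therefore choose $g_t$ with

$$g_t-g_{t-1}\perp\widetilde W_t,\qquad g_t=t+1\ \text{ outside }X_t.$$

Because $e_{v_t}\in\widetilde W_t$ and $v_t\notin X_{t-1}$, we have $g_t(v_t)=g_{t-1}(v_t)=t$.

Take $\xi_t=t$ in Lemma 1. At step $t$, the four numbers in (3) are $t-1,\,t,\,t-1,\,t$. Thus $T^2\le\Lambda_TT/\sigma^2$. In the translation model, the camera component of $F_t$ is zero and its odometry component is $1/\sigma_u$, which gives $\Lambda_T\ge\sigma_u^2T$. ∎
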